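\documentclass[preprint,12pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\len}{len}

\begin{document}
\begin{frontmatter}

\title{Stiffness-Uniform Error Propagation for Learned Flow Maps with
State-Dependent Fast Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learned flow map produces long trajectories by iteration, and each iteration
amplifies the errors already made. Fang and Tsai proved that, for oscillatory
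Hamiltonians with constant fast frequencies, the amplification rate does not
depend on those frequencies. They left open the case of a stiff part that varies
with position, which includes their $\alpha$-particle model.

We extend their theorem to position-dependent frequencies. The frequencies may
have unrelated sizes and may cross or remain in any resonance, and the constants
do not depend on the dimension. Errors are measured in the energy-balanced norm,
except that each phase error is divided by its frequency. Without this change the
uniform bound is false. The result follows from a criterion that also applies to
noncanonical systems. For the $\alpha$-particle model we obtain the optimal rate
$\mathcal O(\epsilon^2)$, so guiding-center errors accumulate linearly up to the
drift time.

We also determine how uniformity fails. For frequencies with one large parameter
$\lambda$, the criterion is necessary if uniformity is required for all
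couplings with the given phases. For general strong constraining potentials the
worst rate is of exact order $\lambda^{1/3}$. It is of exact order
$\lambda^{1/4}$ when the stiffness matrix is smoothly diagonalizable.
\end{abstract}

\begin{keyword}
Hamiltonian systems \sep learned flow maps \sep error propagation \sep
state-dependent frequencies \sep resonance \sep charged particles
\end{keyword}
\end{frontmatter}

\section{Introduction}

A mechanical system with stiff springs is described by an energy of the form
\begin{equation}\label{eq:H}
 H(p,q)=\frac12|p|^2+\frac12\sum_{k=1}^m\omega_k(q_s)^2q_{f,k}^2+U(q),
 \qquad u=(p,q)\in\RR^{2d},
\end{equation}
where $q=(q_s,q_f)$ and $p=(p_s,p_f)$ are split into slow and fast parts and the
frequencies $\omega_k$ are large. A learned flow map $\Phi$ approximates the exact
flow $\phi_{\Delta t}$ over an increment that may contain many fast periods. Its
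value for long simulations depends on how quickly iteration amplifies its local
error.

Fang and Tsai \cite[Theorem~2.5]{FT} bounded this amplification for constant
frequencies. They use an energy-balanced norm $\|\cdot\|_W$, in which each fast
position is multiplied by its frequency. If the local error in that norm is at
most $\delta^*$, then the error after $n$ steps is at most
$G_n(M\Delta t)\delta^*$ for as long as this quantity is small. Here
\[
 G_n(c):=\sum_{j=0}^{n-1}e^{jc},
\]
and $M$ does not depend on the frequencies. The proof uses the fact that the stiff
part of the linearized equation generates rotations. When the frequencies depend
on the state, the linearization also contains $\nabla\omega_k$, which is typically
as large as $\omega_k$. For this reason their theorem excludes their
$\alpha$-particle benchmark, and they list the extension as future work.

State-dependent frequencies have mostly been studied through the limit of infinite
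stiffness \cite{RU,Takens,Bornemann}. Takens \cite{Takens} found that this limit
can be non-unique when frequencies cross. Second-order expansions are given in
\cite{KMZ} for one fast oscillator, and in \cite{KMRZ} for several oscillators
under non-resonance conditions. Integrators are discussed in
\cite[Ch.~XIV]{HLW} and \cite{DLL,LW}. For constant frequencies, the oscillatory
energy is nearly conserved without any non-resonance condition \cite{GHL,BGPP}.
Those results compare a solution with a limit or with a particular scheme, or they
follow an almost conserved quantity. Here we need to compare two nearby solutions
at finite stiffness.

\paragraph{Our approach}
We split a solution of the variational equation into an infinitesimal rotation of
the oscillators and a remainder. The rotation absorbs the terms containing
$\nabla\omega_k$, but it is large and it forces the remainder. One integration by
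parts reduces this forcing to a harmless size. The only divisors are the
combination frequencies that appear in the equations themselves. For \eqref{eq:H}
we keep the fast positions as additional, redundant slow variables. The oscillators
then interact only through slow variables, and the only divisors are the
individual $\omega_k$.

The paper establishes four results.
\begin{enumerate}
\item \emph{Position-dependent frequencies.} The amplification rate for
\eqref{eq:H} is independent of the stiffness, with no non-resonance or gap
condition (Theorem~\ref{thm:main}). For constant frequencies we recover the
theorem of \cite{FT} up to a constant factor. The energy error is moreover linear
in $n$ up to $n\sim1/\delta^*$.
\item \emph{A general criterion.} Uniformity holds whenever the combination
frequencies present in the vector field have bounded logarithmic derivatives
(Theorem~\ref{thm:general}). For frequencies $\omega=\lambda a$ the criterion has a
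converse (Theorem~\ref{thm:necessity}).
\item \emph{The $\alpha$-particle model.} The rate is $\mathcal O(\epsilon^2)$, and
this order is attained (Theorem~\ref{thm:alpha}).
\item \emph{Sharp rates beyond the class \eqref{eq:H}.} A $2{:}1$ resonance with
stiff cubic coupling produces the rate $\lambda^{1/4}$, and a conical crossing
produces $\lambda^{1/3}$. Both have matching upper bounds
(Theorem~\ref{thm:rates}).
\end{enumerate}

Several ingredients are classical. Measuring a phase in units of its frequency is
customary in action--angle treatments \cite{Bornemann,KMZ}. The integration by
parts is a first-order averaging step, and the summation of transported local
errors is Lady Windermere's fan \cite{HLW}. For the $\alpha$-particle we use the
guiding center \cite{Northrop} and the time change by the field strength employed
in \cite{CCLMZ}. The converse rests on the pendulum model of a resonance
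\cite{AKN}.

\paragraph{Why relax the phases?}
An error $\delta$ in $q_s$ changes $\omega_k$ by about $|\nabla\omega_k|\delta$, and
after unit time the phase has moved by the same amount. No stiffness-uniform bound
can therefore hold in the energy-balanced norm (Proposition~\ref{prop:shear}). Our
results show that this large phase error does not feed back into the slow
variables or the spring energies at the same size. The loss of a factor
$|\nabla\omega_k|$ occurs once and is not compounded from step to step.

\section{Stiffness-uniform error propagation}\label{sec:uniform}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.
We write $u_n=\phi_{n\Delta t}(u_0)$ and $\tilde u_{n+1}=\Phi(\tilde u_n)$, with
$\tilde u_0=u_0$. For $\theta\in\RR^m$, define two linear maps on
$\RR^l\times\CC^m$ by
\[
 A_\theta(y,z):=(0,i\theta_1z_1,\dots,i\theta_mz_m),\qquad R_\theta:=e^{A_\theta}.
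\]
Thus $R_\theta$ rotates each $z_k$ by $\theta_k$ and leaves $y$ unchanged.

\subsection{Oscillatory Hamiltonians with position-dependent frequencies}

Consider \eqref{eq:H} with $U\in C^2$ and positive $\omega_k\in C^2$, and let
$\Omega=\operatorname{diag}(\omega_k)$.

\begin{assumption}[Regularity on an energy band]\label{ass:band}
On $\cE:=\{u:|H(u)-H_0|\le\Delta H\}$ we have
\[
 |p|+|\Omega q_f|+|\nabla U|+\|\nabla^2U\|\le c_U,
\]
and, for every $k$,
\[
 \omega_k\ge1,\qquad |\nabla\log\omega_k|+\|\nabla^2\log\omega_k\|\le\kappa .
\]
\end{assumption}

The second condition is preserved when the $\omega_k$ are multiplied by arbitrary
constants $\lambda_k\ge1$. It imposes no relation between different frequencies.

Set
\[
 z_k:=p_{f,k}+i\omega_k(q_s)q_{f,k},\qquad Z(u):=(p_s,q_s,z),\qquad
 I_k:=\tfrac12|z_k|^2 .
\]
Then $I_k$ is the energy of the $k$th spring, and $|Z(\tilde u)-Z(u)|$ is the
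energy-balanced error. The \emph{phase-relaxed error} is
\begin{equation}\label{eq:rho}
 \rho(u,\tilde u):=\min_{\theta\in\RR^m}
 \Big\{|Z(\tilde u)-R_\theta Z(u)|+\max_k\frac{|\theta_k|}{\omega_k(q_s)}\Big\}
 \le|Z(\tilde u)-Z(u)| .
\end{equation}

\begin{assumption}[Local accuracy up to phases]\label{ass:local}
For every $u\in\cE$ we have $\rho(\phi_{\Delta t}(u),\Phi(u))\le\delta^*$.
\end{assumption}

\begin{thm}[Uniform propagation with position-dependent frequencies]\label{thm:main}
There are constants $M,C,E_0>0$, depending only on $c_U$, $\kappa$ and $\Delta H$,
with the following property. Let Assumptions~\ref{ass:band} and~\ref{ass:local}
hold, let $H(u_0)=H_0$, and let $n\delta^*\le E_0$. Then
\begin{align}
 \rho(u_n,\tilde u_n)&\le C\,G_n(M\Delta t)\,\delta^*,\label{eq:main-rho}\\
 |\tilde p_{s,n}-p_{s,n}|+|\tilde q_n-q_n|+\sum_k|I_k(\tilde u_n)-I_k(u_n)|
 &\le C\,G_n(M\Delta t)\,\delta^*,\label{eq:main-slow}\\
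 |H(\tilde u_n)-H_0|&\le C\,n\,\delta^*.\label{eq:main-energy}
\end{align}
If in addition $|Z(\Phi(u))-Z(\phi_{\Delta t}(u))|\le\delta^*$ on $\cE$, then
\begin{equation}\label{eq:main-W}
 |Z(\tilde u_n)-Z(u_n)|\le C(1+\Lambda)\,G_n(M\Delta t)\,\delta^*,
 \qquad \Lambda:=\max_k\sup_{\cE}|\nabla\omega_k| .
\end{equation}
\end{thm}

The proof is in \ref{app:main}.

\paragraph{Comparison with the constant-frequency theorem}
The class in \cite{FT} has arbitrary constant frequencies $\omega_j\ge0$. Declare
the coordinates with $\omega_j<1$ to be slow and move their quadratic terms into
$U$. The band hypothesis of \cite{FT} then gives Assumption~\ref{ass:band} with
$\kappa=0$ and with $c_U$ replaced by $2c_U+1$. Also $\Lambda=0$ and
$|Z(\tilde u)-Z(u)|=\|\tilde u-u\|_W$. Hence \eqref{eq:main-W} is their trajectory
estimate up to the factor $C$.

Theorem~\ref{thm:main} gives more even in that class, which contains the
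Fermi--Pasta--Ulam--Tsingou chain. Estimates
\eqref{eq:main-rho}--\eqref{eq:main-energy} tolerate a phase error of order
$\omega_k\delta^*$ in every step, instead of order $\delta^*$. In addition, the
energy bound of \cite{FT} is exponential in $n$ and holds for
$\mathcal O(\log(1/\delta^*))$ steps, whereas \eqref{eq:main-energy} is linear and
holds for $E_0/\delta^*$ steps.

\subsection{A criterion for general oscillatory systems}

Theorem~\ref{thm:main} follows from a statement that needs no Hamiltonian
structure. On an open subset of $\RR^l\times\CC^m$ consider
\begin{equation}\label{eq:general}
 \dot u=A_{\omega(y)}u+g(u),\qquad u=(y,z),
\end{equation}
with $\omega,g\in C^1$. For a vector field $h$ put
\[
 L_\theta h(u):=Dh(u)A_\theta u-A_\theta h(u).
\]
We say that $h$ \emph{has phase} $\nu\in\mathbb Z^m\setminus\{0\}$ if there is a
field $h^\sharp$ such that $L_\theta h=(\nu\cdot\theta)h^\sharp$ for all $\theta$.
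We use two kinds of examples.
\begin{itemize}
\item A field that depends only on $(y,z_k)$ and has only $y$- and
$z_k$-components has phase $e_k$, the $k$th unit vector.
\item A monomial $c(y)z^\alpha\bar z^\beta$ in the equation for $z_k$ has phase
$\alpha-\beta-e_k$. Its real part, placed in the equation for $y$, has phase
$\alpha-\beta$. If the vector in question is zero, then $L_\theta h=0$.
\end{itemize}

Fix a finite set $\cN\subset\mathbb Z^m\setminus\{0\}$, write
$\jb{s}=(1+s^2)^{1/2}$, and define
\[
 |\theta|_u:=\max_{\nu\in\cN}\frac{|\nu\cdot\theta|}{\jb{\nu\cdot\omega(y)}} .
\]

\begin{assumption}[Tempered combination frequencies]\label{ass:general}
Solutions starting in the set $\cK$ exist and remain in $\cK$ for $t\ge0$. There is
a decomposition $g=g_0+\sum_{\nu\in\cN}g_\nu$ into $C^1$ fields, where $g_\nu$ has
phase $\nu$, such that the following hold on $\cK$.
\begin{enumerate}
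\item[(A1)] We have $|g|\le K$, $\|Dg\|\le K$, and $|L_\theta g_0|\le K|\theta|_u$
for all $\theta$. For all constants $c_\nu\in[-1,1]$,
\[
 \Big|\sum_\nu c_\nu g_\nu\Big|\le K,\qquad
 \Big|\sum_\nu c_\nu g_\nu^\sharp\Big|\le K,\qquad
 \Big\|\sum_\nu c_\nu Dg_\nu\Big\|\le K .
\]
\item[(A2)] For every $\nu\in\cN$ we have
$|\nabla(\nu\cdot\omega)|\le\kappa\jb{\nu\cdot\omega}$.
\end{enumerate}
\end{assumption}

Condition (A2) concerns only the phases present in $g$. Their sums and differences,
which appear in higher-order averaging, may resonate freely.

A \emph{framed curve} is a pair $(\gamma,\vartheta)$, where $\gamma:[0,1]\to\cK$ is
piecewise $C^1$ and $\vartheta:[0,1]\to\RR^m$ is piecewise continuous. Its length is
\[
 \len(\gamma,\vartheta):=\int_0^1\big(|\gamma'-A_\vartheta\gamma|
 +|\vartheta|_\gamma\big)\,dr .
\]
Under reparametrization we transform $\vartheta$ like $\gamma'$, so lengths add
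under concatenation. Let $d_\cK(u,v)$ be the infimum of the lengths of framed
curves from $u$ to $v$. With $\Theta(r)=\int_0^r\vartheta$ we have
$(R_{-\Theta}\gamma)'=R_{-\Theta}(\gamma'-A_\vartheta\gamma)$, and therefore
\begin{equation}\label{eq:endpoints}
 |\gamma(1)-R_{\Theta(1)}\gamma(0)|\le\len(\gamma,\vartheta).
\end{equation}
In particular $d_\cK$ controls the errors in $y$ and in the amplitudes $|z_k|$.

\begin{thm}[Uniform stability up to phases]\label{thm:general}
Let Assumption~\ref{ass:general} hold and put $M=3(1+\kappa)(1+K)^2$.
\begin{enumerate}
\item[(a)] For $u\in\cK$, any vector $w_0$ and any $\theta_0\in\RR^m$, there is a
decomposition
\[
 D\phi_t(u)\,(w_0+A_{\theta_0}u)=w(t)+A_{\theta(t)}\phi_t(u),\qquad t\ge0,
\]
continuous in $(u,w_0,\theta_0)$, with $\theta(0)=\theta_0$,
$\dot\theta=D\omega(y)w_y$ and
\begin{equation}\label{eq:linear}
 |w(t)|+|\theta(t)|_{\phi_t(u)}\le(1+K)^2e^{Mt}\big(|w_0|+|\theta_0|_u\big).
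\end{equation}
Here $w_y$ is the $y$-component of $w$.
\item[(b)] If $\tilde u_0,\dots,\tilde u_n\in\cK$ and
$d_\cK(\phi_{\Delta t}(\tilde u_{j-1}),\tilde u_j)\le\delta^*$ for $1\le j\le n$, then
\[
 d_\cK(u_n,\tilde u_n)\le(1+K)^2G_n(M\Delta t)\,\delta^* .
\]
\end{enumerate}
\end{thm}

The proof is in \ref{app:general}.

\paragraph{Example: interacting charged particles}
Let $\dot x_k=v_k$ and $\dot v_k=\lambda_kv_k\times\mathbf B(x_k)-\nabla_{x_k}U(x)$
in $\RR^3$, with $U$ and $\mathbf B$ smooth and $\mathbf B$ nowhere zero. Complete
$\mathbf b=\mathbf B/|\mathbf B|$ to a smooth oriented orthonormal frame
$(\mathbf e,\mathbf e',\mathbf b)$. Put
$z_k=v_k\cdot\mathbf e(x_k)+iv_k\cdot\mathbf e'(x_k)$, and let $y$ collect the
positions and the parallel velocities. This gives \eqref{eq:general} with
$\omega_k=-\lambda_k|\mathbf B(x_k)|$. The nonstiff terms in the equations of
particle $k$ form a field of phase $e_k$. Theorem~\ref{thm:general} therefore applies
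to orbits in a fixed bounded set, uniformly in all $\lambda_k$ and regardless of
resonances between the gyrofrequencies.

\subsection{The $\alpha$-particle problem}

After identifying $\RR^2$ with $\CC$, the $\alpha$-particle model of \cite{FT} reads
\begin{equation}\label{eq:alpha}
 \dot v=-iB(x)v,\qquad \dot x=\epsilon v,\qquad u=(v,x).
\end{equation}
The gyration period is of order one and the drift time is of order
$\epsilon^{-2}$. Theorem~\ref{thm:general}, applied in the time $\epsilon t$, gives
the rate $\mathcal O(\epsilon)$. The guiding center $X(u):=x-i\epsilon v/B(x)$ yields
one more power of $\epsilon$.

\begin{thm}[Error propagation on the drift time scale]\label{thm:alpha}
Let $r_*>0$, and let $B\in C^2(\RR^2)$ be bounded together with its first two
derivatives, with $\inf B>0$. There are $\epsilon_0,M,C>0$, depending only on these
bounds and on $r_*$, such that the following holds for $0<\epsilon\le\epsilon_0$. If
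$|\Phi(u)-\phi_{\Delta t}(u)|\le\delta^*$ whenever $|v|\le r_*$, and if
$|v_0|+n\delta^*\le r_*$, then $\big||\tilde v_n|-|v_0|\big|\le n\delta^*$ and
\begin{align}
 |X(\tilde u_n)-X(u_n)|&\le C\,G_n(M\epsilon^2\Delta t)\,\delta^*,\label{eq:alpha-X}\\
 |\tilde u_n-u_n|&\le C(1+n\Delta t)\,G_n(M\epsilon^2\Delta t)\,\delta^* .
 \label{eq:alpha-u}
\end{align}
If $B$ has a nondegenerate saddle point, then for each $r>0$ there is $c>0$ such
that, for small $\epsilon$, some periodic orbit with $|v|=r$ has a Floquet exponent
at least $c\epsilon^2$.
\end{thm}

The proof is in \ref{app:alpha}. For $n\Delta t\lesssim\epsilon^{-2}$, the
guiding-center error is $\mathcal O(n\delta^*)$ and the full error grows at most
quadratically. The fields $B_0+a_1\cos(k\cdot x)+a_2\cos(k'\cdot x)$ of \cite{FT}
satisfy the hypotheses when $B_0>|a_1|+|a_2|$. They have nondegenerate saddles when
$a_1a_2\ne0$ and $k,k'$ are linearly independent.

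The lower bound on $B$ is needed. For $B=\sin(\im x)$, linearization about $v=-1$,
$x=-\epsilon t$ gives $\ddot\eta=\epsilon\eta$ for $\eta=\im x$. The rate is then
$\epsilon^{1/2}$.

\section{Optimality of the estimates}\label{sec:optimal}

\subsection{The loss in the energy-balanced norm}

The factor $\Lambda$ in \eqref{eq:main-W} is present already for one oscillator.

\begin{prop}[Phase shear]\label{prop:shear}
In \eqref{eq:H} take $d=2$, $m=1$, $U=0$ and $\omega=\lambda(2+\sin q_s)$ with
$\lambda\ge1$, so that $\Lambda=\lambda$. There are $t_0,c,C>0$, independent of
$\lambda$, such that
\[
 \|D(Z\circ\phi_{t_0}\circ Z^{-1})\|\ge c\lambda-C
 \qquad\text{at }(p_s,q_s,z)=(0,0,1).
\]
\end{prop}

Assumption~\ref{ass:band} holds uniformly in $\lambda$ in this example. The proof is
in \ref{app:main}.

\subsection{Necessity of the criterion}

To discuss rates independently of the norm, let
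\[
 \chi(u):=\limsup_{t\to\infty}\frac1t\log\|D\phi_t(u)\| .
\]
Suppose that a bound $C\,G_n(M\Delta t)\delta^*$ holds in some norm for all sequences
with small local errors. Inserting a single error and letting $\delta^*\to0$ gives
$\chi\le M$ along bounded orbits. This is true even if the norm and $C$ depend on
the stiffness. In the other direction, Theorem~\ref{thm:general}(a) with
$\theta_0=0$ gives $\chi\le M$ on every orbit in a compact subset of the domain.

\begin{thm}[A dichotomy for each phase]\label{thm:necessity}
Let $\omega=\lambda a$ with $a\in C^1(\RR^l;\RR^m)$ and $\lambda\ge1$, and let
$\nu\in\mathbb Z^m\setminus\{0\}$.
\begin{enumerate}
\item[(a)] If $\nu\cdot a$ vanishes either everywhere or nowhere, then (A2) holds
for $\nu$ on each bounded set, with $\kappa$ independent of $\lambda$.
\item[(b)] Otherwise there are fields $g=g_0+g_\nu$, satisfying (A1) on bounded sets
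uniformly in $\lambda$, and orbits in a fixed bounded set for which $\chi\to\infty$
as $\lambda\to\infty$. If $\nu\cdot a$ has a zero with nonzero gradient, these orbits
have $\chi\ge c\lambda^{1/2}$.
\item[(c)] Under (A1) alone, orbits in a fixed bounded set have
$\chi\le C\lambda^{1/2}$.
\end{enumerate}
\end{thm}

Thus the rate is stiffness-uniform for all couplings with phases in $\cN$ if and only
if each $\nu\cdot a$, $\nu\in\cN$, vanishes everywhere or nowhere. The proof is in
\ref{app:optimal}.

\subsection{Sharp rates for strong constraining potentials}

The couplings in Theorem~\ref{thm:necessity} need not come from a potential. We now
consider
\begin{equation}\label{eq:constraint}
 H(p,q)=\tfrac12|p|^2+\lambda^2V(q_s,q_f)+U(q),\qquad\lambda\ge1,
\end{equation}
where $V$ and $U$ are smooth and independent of $\lambda$. We assume $V(x,0)=0$ and
$\nabla_{q_f}V(x,0)=0$, and that $S(x):=\nabla^2_{q_f}V(x,0)$ is positive definite
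on a closed ball $\cB$. Fix $R>0$. Let $\Gamma(\lambda)$ be the supremum of $\chi$ over
the orbits with $q_s\in\cB$ and $|p|+\lambda|q_f|\le R$ for all $t\ge0$.

\begin{thm}[The exponents $0$, $1/4$ and $1/3$]\label{thm:rates}
The following bounds hold with $C$ independent of $\lambda$.
\begin{enumerate}
\item[(a)] If the eigenvalues $a_k$ of $S^{1/2}$ are simple and $a_i\ne a_j+a_k$ on
$\cB$ for all $i,j,k$, then $\Gamma(\lambda)\le C$.
\item[(b)] If $S=T\operatorname{diag}(a_k^2)T^T$ near $\cB$, with $T(x)$ smooth and
orthogonal, then $\Gamma(\lambda)\le C\lambda^{1/4}$.
\item[(c)] In all cases, $\Gamma(\lambda)\le C\lambda^{1/3}$.
\end{enumerate}
Let $\cB=\{|x|\le\frac12\}$ and $R=10$. There are polynomials $V,U$ with $S$ diagonal
such that $\Gamma(\lambda)\ge c\lambda^{1/4}$ for large $\lambda$. There are also
polynomials $V,U$ such that $\Gamma(\lambda)\ge c\lambda^{1/3}$ for large $\lambda$.
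\end{thm}

The proof is in \ref{app:optimal}. The first example differs from the form
\eqref{eq:H} only by a stiff cubic term that couples springs in $2{:}1$ resonance. The
second has a potential that is quadratic in $q_f$, with a conical crossing of the
kind studied by Takens \cite{Takens}. Hence Theorem~\ref{thm:main} extends neither to
general anharmonic stiff potentials nor to general stiffness matrices.

\section{Conclusion}

Position dependence of the spring frequencies does not make the amplification rate
of a learned flow map stiff. It enlarges the errors in the fast phases, while the
slow variables and the spring energies obey the same kind of bound as for constant
frequencies. For the $\alpha$-particle model the rate is set by the drift time.
Stiff rates do occur when a coupling term has a combination frequency that passes
through zero, and we have found their worst orders.

As in \cite{FT}, local accuracy is assumed uniformly on a region of phase space, and
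we do not prove that training achieves it. The exponential factor caused by unstable
slow dynamics also remains. The phase-relaxed error \eqref{eq:rho} suggests a
training loss, which we have not tested.

\appendix

\section{Proof of the general criterion}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
All coefficients are evaluated along the solution $u(t)\in\cK$. Differential
inequalities for norms and maxima hold almost everywhere.

\emph{Step 1: splitting the variational equation.}
Let $(w,\theta)$ solve the linear system
\begin{equation}\label{eq:split}
 \dot w=A_\omega w+Dg\,w+L_\theta g,\qquad \dot\theta=D\omega\,w_y,
\end{equation}
with data $(w_0,\theta_0)$. The solution is continuous in $(u(0),w_0,\theta_0)$. Put
$\xi=w+A_\theta u$, so that $\xi_y=w_y$. Since $A_\theta$ and $A_\omega$ commute,
\begin{align*}
 \dot\xi&=A_\omega w+Dg\,w+(Dg\,A_\theta u-A_\theta g)+A_{\dot\theta}u
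 +A_\theta(A_\omega u+g)\\
 &=A_\omega\xi+A_{D\omega\,\xi_y}u+Dg\,\xi .
\end{align*}
This is the variational equation of \eqref{eq:general}. It gives the decomposition
in (a).

\emph{Step 2: scaled phases.}
Write $\omega_\nu=\nu\cdot\omega$ and set
\[
 \sigma_\nu=\frac{\nu\cdot\theta}{\jb{\omega_\nu}},\qquad
 \beta_\nu=\frac{\omega_\nu}{\jb{\omega_\nu}},\qquad
 s=\max_\nu|\sigma_\nu|=|\theta|_u .
\]
We have $|\dot y|\le K$, so (A2) gives $|\dot\omega_\nu|\le\kappa K\jb{\omega_\nu}$.
Also $\nu\cdot\dot\theta=\nabla\omega_\nu\cdot w_y$ and
$\dot\beta_\nu=\dot\omega_\nu/\jb{\omega_\nu}^3$. Hence
\begin{equation}\label{eq:sigma}
 |\beta_\nu|\le1,\qquad|\dot\beta_\nu|\le\kappa K,\qquad
 |\dot\sigma_\nu|\le\kappa|w|+\kappa Ks .
\end{equation}

\emph{Step 3: removing the large forcing.}
Define
\[
 \hat w=w-\sum_\nu\sigma_\nu\beta_\nu g_\nu(u).
\]
By (A1), $|w-\hat w|\le Ks$. Since $g_\nu$ has phase $\nu$,
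\[
 \frac{d}{dt}g_\nu(u)=Dg_\nu(A_\omega u+g)
 =A_\omega g_\nu+\omega_\nu g_\nu^\sharp+Dg_\nu\,g .
\]
Combine this with \eqref{eq:split} and the identity
$\nu\cdot\theta-\sigma_\nu\beta_\nu\omega_\nu=\sigma_\nu/\jb{\omega_\nu}$. The result is
\[
 \frac{d\hat w}{dt}=A_\omega\hat w+Dg\,w+L_\theta g_0
 +\sum_\nu\frac{\sigma_\nu}{\jb{\omega_\nu}}g_\nu^\sharp
 -\sum_\nu\frac{d(\sigma_\nu\beta_\nu)}{dt}g_\nu
 -\sum_\nu\sigma_\nu\beta_\nu Dg_\nu\,g .
\]
By \eqref{eq:sigma}, $|d(\sigma_\nu\beta_\nu)/dt|\le\kappa(|\hat w|+3Ks)$. The operator
$A_\omega$ is skew-symmetric. Estimating the other five terms in order by (A1), we get
\begin{align*}
 \frac{d}{dt}|\hat w|&\le K(|\hat w|+Ks)+Ks+Ks+K\kappa(|\hat w|+3Ks)+K^2s,\\
 \dot s&\le\kappa(|\hat w|+2Ks).
\end{align*}
Thus $N=|\hat w|+s$ satisfies $\dot N\le MN$. Each of $N$ and $|w|+s$ is at most $1+K$
times the other. This proves \eqref{eq:linear}.

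\emph{Step 4: transport of curves.}
Let $(\gamma,\vartheta)$ be a framed curve. For each $r$ apply (a) with
\[
 u=\gamma(r),\qquad w_0=\gamma'(r)-A_{\vartheta(r)}\gamma(r),\qquad
 \theta_0=\vartheta(r).
\]
The resulting vectors $\theta(t)$ frame the curve $\phi_t\circ\gamma$, and its length
is at most $(1+K)^2e^{Mt}\len(\gamma,\vartheta)$.

Now take framed curves from $\phi_{\Delta t}(\tilde u_{j-1})$ to $\tilde u_j$ for
$1\le j\le n$, and transport the $j$th one for time $(n-j)\Delta t$. The transported
curves fit end to end and join $u_n$ to $\tilde u_n$. Summing their lengths and taking
infima gives (b).
\end{proof}

\section{Proof of the bounds for oscillatory Hamiltonians}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants $C,C_1,K$ below depend only on $c_U$ and $\kappa$. Solutions in $\cE$ are
global because $H$ is conserved and $|p|\le c_U$. On $\cE$ we also have $|z|\le c_U$.

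\emph{Step 1: verification of the criterion.}
Put $y=(p_s,q_s,q_f)$, $\iota(u)=(y,z)$ and $\ell_k=\nabla\log\omega_k$. Hamilton's
equations imply
\begin{equation}\label{eq:extended}
\begin{aligned}
 \dot p_s&=-\nabla_{q_s}U(q)-\sum_k\ell_k(\im z_k)^2,\qquad
 \dot q_s=p_s,\qquad \dot q_{f,k}=\re z_k,\\
 \dot z_k&=i\omega_kz_k-U_k(q)+i(\ell_k\cdot p_s)\im z_k,
\end{aligned}
\end{equation}
where $U_k=\partial U/\partial q_{f,k}$. Regard \eqref{eq:extended} as a system of the
form \eqref{eq:general} in which $q_f$ and $z$ are independent variables. Its flow
extends the Hamiltonian flow, and $\cK=\iota(\cE)$ is invariant.

Let $g_0$ have $p_s$-component $-\nabla_{q_s}U$, $q_s$-component $p_s$, and no other
components. Then $L_\theta g_0=0$. The rest of $g$ is $\sum_kg_k$, where $g_k$ has phase
$e_k$. The nonzero components of $g_k$ and $g_k^\sharp$, in the order
$(p_s,q_{f,k},z_k)$, are
\begin{align*}
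 g_k&=\big(-\ell_k(\im z_k)^2,\ \re z_k,\ -U_k+i(\ell_k\cdot p_s)\im z_k\big),\\
 g_k^\sharp&=\big(-2\ell_k\re z_k\im z_k,\ -\im z_k,\ iU_k+i(\ell_k\cdot p_s)\bar z_k\big).
\end{align*}
Let $|c_k|\le1$. The $p_s$-, $q_f$- and $z$-components of $\sum c_kg_k$ and of
$\sum c_kg_k^\sharp$ are bounded by $\kappa|z|^2$, $|z|$ and $|\nabla U|+\kappa|p_s||z|$,
respectively. The corresponding components of $\sum c_kDg_k$ have norms at most
\[
 \kappa|z|^2+2\kappa|z|,\qquad 1,\qquad
 \|\nabla^2U\|+\kappa\big(|p_s||z|+|z|+|p_s|\big).
\]
So (A1) holds with $\cN=\{e_1,\dots,e_m\}$ and a constant $K$ independent of the
dimension. Condition (A2) follows from $|\nabla\omega_k|\le\kappa\omega_k$. We take $M$
from Theorem~\ref{thm:general}.

\emph{Step 2: a short curve for each local error.}
Let $|H(v)-H_0|\le\Delta H/4$ and $\rho(v,\tilde v)\le\delta^*\le1$. Choose $\theta$ for
which the expression minimized in \eqref{eq:rho} is at most $\delta^*$, and put
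$e=R_{-\theta}Z(\tilde v)-Z(v)$. The map $Z$ is a diffeomorphism onto
$\RR^{2(d-m)}\times\CC^m$, so
\[
 Z(v(r))=R_{r\theta}\big(Z(v)+re\big),\qquad 0\le r\le1,
\]
defines a curve from $v$ to $\tilde v$. Let $\gamma(r)=\iota(v(r))$ and
$\vartheta\equiv\theta$.

Suppose that the curve has remained in $\cE$ up to parameter $r$. Then $\omega_k$ has
changed by a factor of at most $e^\kappa$, so
$|\theta_k|/\omega_k\le e^\kappa\delta^*$. The $(p_s,q_s,z)$-component of
$\gamma'-A_\theta\gamma$ is $R_{r\theta}e$. For the remaining component,
$q_{f,k}=\im z_k/\omega_k$ and $\omega_k\ge1$ give
\[
 |q_{f,k}'|\le\Big(\frac{|\theta_k|}{\omega_k}+\kappa\delta^*\Big)|z_k|+|e_{z_k}| .
\]
Therefore $|\gamma'-A_\theta\gamma|+|\theta|_\gamma\le C_1\delta^*$.

In the extended variables, $H=\frac12|p_s|^2+\frac12|z|^2+U(q)$. This function is
invariant under all $R_\theta$ and has bounded gradient on $\cK$. After enlarging
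$C_1$, we thus have $|dH(v(r))/dr|\le C_1\delta^*$. If $C_1\delta^*\le\Delta H/4$, then
$|H(v(r))-H_0|\le\Delta H/2$, and by continuity the curve never leaves $\cE$. In that case
\begin{equation}\label{eq:short}
 \len(\gamma,\vartheta)\le C_1\delta^*,\qquad |H(\tilde v)-H(v)|\le C_1\delta^* .
\end{equation}

\emph{Step 3: accumulation.}
Set $E_0=\min\{1,\Delta H/(4C_1)\}$ and let $n\delta^*\le E_0$. Apply Step 2
successively to $v=\phi_{\Delta t}(\tilde u_{j-1})$ and $\tilde v=\tilde u_j$. Induction
gives $|H(\tilde u_j)-H_0|\le C_1j\delta^*\le\Delta H/4$ for $j\le n$. This proves
\eqref{eq:main-energy}.

Transport and concatenate these $n$ curves as in Step 4 of \ref{app:general}. We obtain
a framed curve $(\gamma,\vartheta)$ in $\cK$ from $\iota(u_n)$ to $\iota(\tilde u_n)$, of
length $\mathcal L\le CG_n(M\Delta t)\delta^*$. With $\Theta=\int_0^1\vartheta$, inequality
\eqref{eq:endpoints} reads
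\begin{equation}\label{eq:modphase}
 |\iota(\tilde u_n)-R_\Theta\iota(u_n)|\le\mathcal L .
\end{equation}
Rotations change neither $p_s$, $q$ nor $I_k$. So \eqref{eq:main-slow} follows, where
the Cauchy--Schwarz inequality and $|z|\le c_U$ bound the sum over $k$.

If $\mathcal L\le1$, the projection of $\gamma$ to $q_s$ has length at most one. Then
$\jb{\omega_k}\le\sqrt2e^\kappa\omega_k(q_{s,n})$ along $\gamma$, and
$|\Theta_k|\le\sqrt2e^\kappa\omega_k(q_{s,n})\mathcal L$. If $\mathcal L>1$, reduce $\Theta$
modulo $2\pi$, so that $|\Theta_k|/\omega_k\le\pi\le\pi\mathcal L$. In both cases
\eqref{eq:modphase} gives \eqref{eq:main-rho}.

\emph{Step 4: the energy-balanced error.}
Under the additional hypothesis we may choose $\theta=0$ in Step 2. For
$\theta_0=0$, Theorem~\ref{thm:general}(a) gives
\[
 |\theta_k(t)|\le\Lambda\int_0^t|w(t')|\,dt'\le C\Lambda e^{Mt}|w_0| .
\]
Integrating along the $n$ curves and using \eqref{eq:short}, we get
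$\max_k|\Theta_k|\le C\Lambda G_n(M\Delta t)\delta^*$. Since
$|R_\Theta Z(u_n)-Z(u_n)|\le c_U\max_k|\Theta_k|$, estimate \eqref{eq:main-W} follows
from \eqref{eq:modphase}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shear}]
At the given point $q_f=0$. So the unit vector in the $q_s$-direction is the same
tangent vector in the coordinates $Z$ and $\iota$. Apply Theorem~\ref{thm:general}(a) to
\eqref{eq:extended} with this vector as $w_0$ and with $\theta_0=0$. Then $|w|\le C$ on
$[0,1]$.

The time derivatives of $q_s$, of $|z|$ and of the variation $\delta q_s$ are bounded on
$[0,1]$, uniformly in $\lambda$. Hence $\cos q_s$, $|z|$ and $\delta q_s$ are all at least
$\frac12$ on an interval $[0,t_0]$ independent of $\lambda$. It follows that
\[
 \theta(t_0)=\lambda\int_0^{t_0}\cos q_s\,\delta q_s\,dt\ge\frac{\lambda t_0}{4},
 \qquad |\delta z(t_0)|=|w_z+i\theta z|\ge\frac{\lambda t_0}{8}-C .\qedhere
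\]
\end{proof}

\section{Proof of the $\alpha$-particle bounds}\label{app:alpha}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Let $b=1/B$, and let $f$ be the vector field in \eqref{eq:alpha}. Choose
$\epsilon_0\le1$ with $\epsilon_0r_*\sup|\nabla b|\le\frac12$. The set $\{|v|\le r_*\}$ is
convex and invariant, and $f$ is bounded on it.

\emph{Step 1: the gyrophase as time.}
Let $\psi_\sigma$ be the flow of $bf$, and let a prime denote $d/d\sigma$. Then
\begin{equation}\label{eq:gyro}
 v'=-iv,\qquad x'=\epsilon bv,\qquad X'=-i\epsilon^2b\,(\nabla b\cdot v)\,v,
\end{equation}
where the dot is the inner product of $\RR^2$. Write
$(\delta v,\delta x)=D\psi_\sigma(u)\xi$. The modulus $|\delta v|$ is constant. From
\[
 \delta X=\delta x-i\epsilon(\nabla b\cdot\delta x)v-i\epsilon b\,\delta v
\]
we get $|\delta x|\le2|\delta X|+C|\delta v|$. Differentiating the last equation in
\eqref{eq:gyro} gives $|\delta X'|\le C\epsilon^2(|\delta X|+|\delta v|)$. Hence
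\begin{equation}\label{eq:gyro-bound}
 |\delta X|+|\delta x|+|\delta v|\le Ce^{C\epsilon^2\sigma}|\xi| .
\end{equation}

\emph{Step 2: return to physical time.}
We have $\psi_\sigma(u)=\phi_t(u)$ for $t=T(\sigma,u):=\int_0^\sigma b(x)\,d\sigma'$, and
$\sigma\le t\sup B$. Differentiation with respect to $u$ gives
\[
 D\phi_t(u)\xi=D\psi_\sigma(u)\xi-f(\phi_t(u))\,\delta T,\qquad
 \delta T=\int_0^\sigma\nabla b\cdot\delta x\,d\sigma' .
\]
By \eqref{eq:gyro-bound}, $|\delta T|\le Cte^{C\epsilon^2t}|\xi|$. By \eqref{eq:gyro},
$|DX\,f|\le C\epsilon^2$. Since $1+\epsilon^2t\le e^{\epsilon^2t}$, there is $M$ with
\begin{equation}\label{eq:alpha-linear}
 \|D(X\circ\phi_t)\|\le Ce^{M\epsilon^2t},\qquad
 \|D\phi_t\|\le C(1+t)e^{M\epsilon^2t}\qquad\text{on }\{|v|\le r_*\}.
\end{equation}

\emph{Step 3: accumulation.}
The flow conserves $|v|$, so $\big||\tilde v_j|-|v_0|\big|\le j\delta^*$ for $j\le n$ by
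induction. The segment from $\phi_{\Delta t}(\tilde u_{j-1})$ to $\tilde u_j$ therefore
lies in $\{|v|\le r_*\}$. Apply \eqref{eq:alpha-linear} on it with $t=(n-j)\Delta t$ and sum
over $j$. This gives \eqref{eq:alpha-X} and \eqref{eq:alpha-u}.

\emph{Step 4: sharpness of the rate.}
Take $v=re^{-i\sigma}$. For small $\epsilon$, the relation $x=X+i\epsilon b(x)v$ determines
$x$ by the contraction principle, and $x\to X$ in $C^1$ as $\epsilon\to0$. So
\eqref{eq:gyro} is a $2\pi$-periodic equation for $X$ whose right-hand side is
$\mathcal O(\epsilon^2)$ in $C^1$. Let $P_\epsilon$ be its period map. The mean of
$(\nabla b\cdot v)v$ over a period, at fixed $x$, is $\frac12r^2\nabla b$. Hence
\[
 \epsilon^{-2}(P_\epsilon-\mathrm{id})\longrightarrow F:=-i\pi r^2b\,\nabla b
 \qquad\text{locally in }C^1 .
\]
A nondegenerate saddle of $B$ is also one of $b$. At that point $F=0$, and $DF$ has zero
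trace and negative determinant. So $DF$ has eigenvalues $\pm\mu$ with $\mu>0$. This zero
persists as a fixed point of $P_\epsilon$, with a multiplier $1+\epsilon^2(\mu+o(1))$. The
corresponding orbit of \eqref{eq:alpha} has period at most $2\pi\sup b$, which proves the
last claim.
\end{proof}

\section{Proof of the optimality results}\label{app:optimal}

\subsection{Proof of Theorem~\ref{thm:necessity}}

\begin{proof}
Put $h=\nu\cdot a$. In (a), take $\kappa=0$ if $h\equiv0$. Otherwise take the maximum of
$|\nabla h|/|h|$ over the closure of the bounded set.

For (c), the variational equation gives
\[
 |\delta\dot y|\le C(|\delta y|+|\delta z|),\qquad
 \frac{d}{dt}|\delta z|\le C(\lambda|\delta y|+|\delta z|).
\]
So $N=|\delta z|+\lambda^{1/2}|\delta y|$ satisfies $\dot N\le C\lambda^{1/2}N$.

For (b), the zero set of $h$ has a boundary point $y_*$. We choose $y_*$ with
$\nabla h(y_*)\neq0$ if possible. Define
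\[
 D_\lambda=\max\big\{\lambda|\nabla h(y)|:\ |y-y_*|\le1,\ \lambda|h(y)|\le1\big\}
 \ge\lambda|\nabla h(y_*)| .
\]
We claim that $D_\lambda\to\infty$. If not, there is $D>1$ with $D_\lambda\le D$ along a
sequence $\lambda\to\infty$. Then $\lambda|h|$ cannot reach the value $1$ on a segment of
length less than $1/D$ starting at $y_*$. Letting $\lambda\to\infty$ gives $h\equiv0$ near
$y_*$, which is a contradiction.

For large $\lambda$, let $y_\lambda$ attain the maximum and let $e$ be the unit vector along
$\nabla h(y_\lambda)$. Write $z^\nu=\prod_kz_k^{\nu_k^+}\bar z_k^{\nu_k^-}$, where
$\nu_k^\pm$ are the positive and negative parts, and set
\[
 g_\nu=(e\,\im z^\nu,\,0),\qquad
 g_0=-\lambda h(y_\lambda)\,|\nu|^{-2}A_\nu u .
\]
Then $g_\nu$ has phase $\nu$ and $L_\theta g_0=0$. Since $\lambda|h(y_\lambda)|\le1$,
condition (A1) holds uniformly on bounded sets. On the invariant set where all $|z_k|=1$,
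write $z^\nu=e^{i\psi}$. The variables $(y,\psi)$ satisfy the closed system
\[
 \dot y=e\sin\psi,\qquad \dot\psi=\lambda\big(h(y)-h(y_\lambda)\big).
\]
Its equilibrium $(y_\lambda,0)$ has the eigenvalue $D_\lambda^{1/2}$. Every orbit over this
equilibrium therefore has $\chi\ge D_\lambda^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
Write $\mathcal O_1(\lambda^{-j})$ for a function that is $\mathcal O(\lambda^{-j})$,
together with its first derivatives, on bounded sets with $x\in\cB$. For fixed $\lambda$, the
coordinate changes below and their inverses have bounded derivatives along the orbits in
question. They do not change $\chi$.

\emph{Step 1: scaled variables and the bound (c).}
Put $x=q_s$, $\eta=\lambda S(x)^{1/2}q_f$ and $z=p_f+i\eta$. Taylor expansion of $V$ and $U$
in $q_f$ gives
\begin{equation}\label{eq:scaled}
 \dot x=p_s,\qquad \dot p_s=F(x,z)+\mathcal O_1(\lambda^{-1}),\qquad
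 \dot z=i\lambda S^{1/2}z+G(x,p_s,z)+\mathcal O_1(\lambda^{-1}).
\end{equation}
Here $G$ is a polynomial of degree at most two in $(z,\bar z)$, with smooth coefficients
independent of $\lambda$, and
\[
 F_i=-\partial_{x_i}U(x,0)-\tfrac12\eta^TS^{-1/2}(\partial_{x_i}S)S^{-1/2}\eta .
\]
The matrix $i\lambda S^{1/2}$ is skew-Hermitian. Hence variations satisfy
$|\delta\dot x|\le|\delta p_s|$ and
\[
 |\delta\dot p_s|\le C(|\delta x|+|\delta p_s|+|\delta z|),\qquad
 \frac{d}{dt}|\delta z|\le C(\lambda|\delta x|+|\delta p_s|+|\delta z|).
\]
With $L=\lambda^{1/3}$, the quantity $N=|\delta z|+L|\delta p_s|+L^2|\delta x|$ obeys
$\dot N\le CLN$. This proves (c).

\emph{Step 2: the bound (a).}
Simple eigenvalues admit a smooth orthonormal eigenframe $T$ near the ball $\cB$. In cases
(a) and (b), replace $z$ by $T^Tz$. This preserves the form \eqref{eq:scaled} and turns
$S^{1/2}$ into $\operatorname{diag}(a_k)$ with $a_k>0$.

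In case (a), take $y=(x,p_s)$ and $\cN=\{\nu:0<\sum_k|\nu_k|\le3\}$. Each monomial in $F$ and
$G$ either has a phase in $\cN$ or is annihilated by $L_\theta$. Put the latter monomials, the
term $p_s$ in $\dot x$, and the remainders into $g_0$. Then
$|L_\theta g_0|\le C|\theta|/\lambda\le C|\theta|_u$, because every $e_k$ lies in $\cN$. By
hypothesis, $\nu\cdot a$ has no zero on $\cB$ for $\nu\in\cN$. So
Theorem~\ref{thm:general} applies, with $\cK$ a forward orbit and with constants independent
of $\lambda$.

\emph{Step 3: the bound (b).}
For $j\ne k$, differentiation of $S=T\operatorname{diag}(a_k^2)T^T$ gives
\[
 (T^T\partial_{x_i}S\,T)_{jk}=(a_k^2-a_j^2)(T^T\partial_{x_i}T)_{jk}.
\]
Also $2\im z_j\im z_k=\re(z_j\bar z_k)-\re(z_jz_k)$. Let $\partial_a$ denote the derivative
in the direction $(ia_kz_k)_k$. Then
\[
 \partial_a\im(z_j\bar z_k)=(a_j-a_k)\re(z_j\bar z_k),\qquad
 \partial_a\im(z_jz_k)=(a_j+a_k)\re(z_jz_k).
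\]
For $j\neq k$, the coefficient of $\re(z_j\bar z_k)$ in $F$ contains the factor $a_j-a_k$.
Since $a_j+a_k>0$, we can write $F=\bar F+\partial_aQ$, with $Q(x,z)$ smooth and $\bar F$
invariant under all $R_\theta$. In the variable $Y=p_s-Q/\lambda$ the system becomes
\[
 \dot x=Y+\mathcal O_1(\lambda^{-1}),\qquad
 \dot Y=\bar F(x,z)+\mathcal O_1(\lambda^{-1}),\qquad
 \dot z_k=i\lambda a_k(x)z_k+\mathcal O_1(1).
\]
As in \eqref{eq:split}, write $\delta z_k=w_k+i\theta_kz_k$ with
$\dot\theta=\lambda Da\,\delta x$. Let $\Sigma=|\delta x|+|\delta Y|+|w|+|\theta|$. Using the
invariance of $\bar F$, we obtain
\begin{align*}
 |\dot\theta|&\le C\lambda|\delta x|,&
 |\delta\dot x|&\le|\delta Y|+C\Sigma/\lambda,\\
 \frac{d}{dt}|w|&\le C\Sigma,&
 |\delta\dot Y|&\le C(|\delta x|+|w|)+C\Sigma/\lambda .
\end{align*}
With $L=\lambda^{1/4}$, the quantity $N=|\theta|+L|w|+L^2|\delta Y|+L^3|\delta x|$ obeys
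$\dot N\le CLN$. Since $|\delta z|\le CN$, this proves (b).

\emph{Step 4: an orbit with rate $\lambda^{1/4}$.}
Take $x\in\RR$, $q_f=(q_1,q_2)\in\CC^2\cong\RR^4$, and
\[
 V=\tfrac12|q_1|^2+\tfrac12(4+x)|q_2|^2+\tfrac12\re(\bar q_2q_1^2),\qquad U=-\tfrac12x .
\]
Then $S=\operatorname{diag}(1,1,4+x,4+x)$. For $\eta_j=\lambda q_j$ the equations are
\[
 \ddot\eta_1=-\lambda^2\eta_1-\lambda\eta_2\bar\eta_1,\qquad
 \ddot\eta_2=-\lambda^2(4+x)\eta_2-\tfrac\lambda2\eta_1^2,\qquad
 \ddot x=\tfrac12(1-|\eta_2|^2).
\]
With $\varpi=(\lambda^2+\lambda)^{1/2}$, an exact periodic solution is $x=0$,
$\eta_1=\sqrt8e^{i\varpi t}$, $\eta_2=e^{2i\varpi t}$. It is admissible in the definition of
$\Gamma$ for large $\lambda$. Substituting $\eta_1=\sqrt8e^{i\varpi t}(1+\alpha)$ and
$\eta_2=e^{2i\varpi t}(1+\beta)$ and linearizing gives the autonomous system
\[
 \ddot\alpha+2i\varpi\dot\alpha=\lambda(\alpha-\bar\alpha-\beta),\qquad
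 \ddot\beta+4i\varpi\dot\beta=4\lambda(\beta-2\alpha)-\lambda^2x,\qquad
 \ddot x=-\re\beta .
\]
Write $\alpha=\alpha_1+i\alpha_2$ and $\beta=\beta_1+i\beta_2$. Seek solutions of the
complexified real system that are proportional to $e^{\mu t}$, with $\mu\ne0$. Eliminating
$x=-\beta_1/\mu^2$ leaves
\begin{align*}
 \mu^2\alpha_1-2\varpi\mu\alpha_2+\lambda\beta_1&=0,\\
 \mu^2\alpha_2+2\varpi\mu\alpha_1-2\lambda\alpha_2+\lambda\beta_2&=0,\\
 \mu^2\beta_1-4\varpi\mu\beta_2-4\lambda\beta_1+8\lambda\alpha_1-\lambda^2\mu^{-2}\beta_1&=0,\\
 \mu^2\beta_2+4\varpi\mu\beta_1-4\lambda\beta_2+8\lambda\alpha_2&=0 .
\end{align*}
Put $L=\lambda^{1/4}$ and $\mu=L\zeta$. Divide the equations by $\lambda L$, $\lambda$,
$\lambda L$ and $\lambda$, and use the unknowns $(\alpha_2,L\alpha_1,\beta_2,L\beta_1)$. As
$\lambda\to\infty$, the coefficient matrix converges locally uniformly in $\zeta\ne0$ to
\[
 \begin{pmatrix}
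 -2\zeta&0&0&0\\ -2&2\zeta&1&0\\ 0&0&-4\zeta&-\zeta^{-2}\\ 8&0&-4&4\zeta
 \end{pmatrix}.
\]
The determinant of this matrix is $16(4\zeta^4+1)$, which vanishes at $\zeta=(1+i)/2$. By
Hurwitz's theorem, the linearized system has an eigenvalue with real part
$(\frac12+o(1))\lambda^{1/4}$.

\emph{Step 5: an orbit with rate $\lambda^{1/3}$.}
Take $x,q_f\in\CC$, $U=0$ and
\[
 V=\tfrac12|q_f|^2+\tfrac12\re(\bar xq_f^2).
\]
The eigenvalues of $S$ are $1\pm|x|$. For $\eta=\lambda q_f$ the equations are
\[
 \ddot\eta=-\lambda^2(\eta+x\bar\eta),\qquad \ddot x=-\tfrac12\eta^2 .
\]
Let $\xi>0$ solve $8\lambda^2\xi(1+\xi)=1$, and put $\varpi=\lambda(1+\xi)^{1/2}$. Then
$\eta=e^{i\varpi t}$, $x=\xi e^{2i\varpi t}$ is an admissible periodic solution. Substitute
$\eta=e^{i\varpi t}(1+\alpha)$ and $x=e^{2i\varpi t}(\xi+\beta)$. The linearization is
\[
 (\partial_t+i\varpi)^2\alpha=-\lambda^2(\alpha+\xi\bar\alpha+\beta),\qquad
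 (\partial_t+2i\varpi)^2\beta=-\alpha .
\]
Adjoin the conjugate equations and eliminate $\beta$ and $\bar\beta$. A number
$\mu\ne\pm2i\varpi$ is an eigenvalue exactly when
\[
 P_+(\mu)P_-(\mu)=\lambda^4\xi^2,\qquad
 P_\pm(\mu)=(\mu\pm i\varpi)^2+\lambda^2-\frac{\lambda^2}{(\mu\pm2i\varpi)^2}.
\]
Put $\mu=-2i\varpi+\lambda^{1/3}\zeta$. Since $\lambda^2\xi\le\frac18$, we have, locally
uniformly in $\zeta\ne0$,
\[
 \lambda^{-4/3}P_+\to-2i\zeta-\zeta^{-2},\qquad \lambda^{-2}P_-\to-8,\qquad
 \lambda^{-10/3}\lambda^4\xi^2\to0 .
\]
The first limit vanishes at $\zeta=2^{-1/3}e^{i\pi/6}$. Hurwitz's theorem gives an eigenvalue
with real part $(2^{-4/3}\sqrt3+o(1))\lambda^{1/3}$.

In Steps 4 and 5 the change to rotating coordinates is periodic in time. The real parts found
there are therefore lower bounds for $\chi$.
\end{proof}

\end{document}
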